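\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On Optimality of Myopic Sensing with Imperfect Detection:
A Counterexample for Non i.i.d.\ Arms and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a user who senses $k$ of $N$ two-state Markov channels in each slot
with an imperfect detector. Wang, Chen, Liu and Al~Agha stated that the myopic
policy is optimal for $g$-regular rewards under a closed-form condition, even
when the channels have different transition probabilities. We show that this
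statement is false, already for two channels, two slots and a linear reward. We
then give a short proof of what the same condition does imply. For identical
channels the myopic policy is optimal. For arbitrary channels its loss per slot
is at most $4kM\eta$, where $M$ bounds the slope of the reward and $\eta$ is the
spread of the transition probabilities. For each fixed false alarm rate, this
bound is best possible up to a constant factor.
\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit (RMAB), myopic policy, imperfect detection,
heterogeneous channels, counterexample
\end{IEEEkeywords}

\section{Introduction}

We study opportunistic access to $N$ channels, each of which switches between a
good and a bad state as a Markov chain. The user senses only $k$ channels per
slot, so each choice determines both the present reward and the information
available later. This is a restless multi-armed bandit (RMAB) problem, and the
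question is when the value of that information may be ignored.

General RMAB problems are PSPACE-hard~\cite{PT}, which has drawn attention to
the myopic policy. For identical, positively correlated channels with perfect
sensing and linear reward, Ahmad \emph{et al.}~\cite{Ahmad} proved it optimal
for $k=1$, and Ahmad and Liu~\cite{AL} did so for all $k$. Still for identical
channels, Liu \emph{et al.}~\cite{LZK} allowed sensing errors when $N=2$, and
Wang \emph{et al.}~\cite{WCLAiid} treated all $N$ under bounds on the false alarm
rate and the discount factor. Building on the axioms of Wang and Chen~\cite{WC},
Wang, Chen, Liu and Al~Agha~\cite[Theorem~1]{WCLA} then stated an optimality
condition for non-identical channels with imperfect sensing.\footnote{All our
references are to the arXiv text~\cite{WCLA}. We have not examined the full text
of the related journal article~\cite{WCL}. We know of no earlier correction.}

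That theorem cannot be proved at its stated strength, because it is false. This
paper makes three contributions, summarized in Table~\ref{tab}.
\begin{itemize}
\item We prove the theorem for identical channels, with the original constant
and any false alarm rate. The proof needs two short lemmas and one exchange of
channels.
\item For non-identical channels we show that the same condition bounds the loss
of the myopic policy. The bound does not depend on $N$ and vanishes for identical
channels.
\item We disprove exact optimality for non-identical channels and show that the
bound has the right order. Example~\ref{ex:main} is a counterexample that can be
checked by hand.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The myopic policy under the condition of~\cite{WCLA}}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & identical channels & non-identical channels\\ \hline
Stated in~\cite{WCLA} & optimal & optimal\\ \hline
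This paper & optimal (Theorem~\ref{thm:iid}) &
loss $O(\eta)$ (Theorem~\ref{thm:loss}), order attained (Theorem~\ref{thm:false})\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The constants in Lemma~\ref{lem:slope} and the
exchange in Theorem~\ref{thm:iid} come from Lemmas~4 and~5 of~\cite{WCLA}. The
simplification lies in Lemma~\ref{lem:S} and in estimating the optimal value
instead of the myopic value, which removes the case analysis in the appendix
of~\cite{WCLA}. Passing Lipschitz bounds through the Bellman equation is
standard~\cite{Hinderer}, as is using them to compare two models~\cite{Muller}.
Setting a safe arm against bursty arms is the device of Guha, Munagala and
Shi~\cite[Theorem~2.1]{GMS}, who showed that the myopic policy can be far from
optimal under perfect sensing. We show that it still works for channels with
arbitrarily weak memory. Our proofs assume nothing beyond finite-horizon dynamic
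programming.

Sections~\ref{sec:model} and~\ref{sec:axioms} describe the model and the rewards.
Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:conclusion}
concludes.

\section{System Model and Problem Formulation}
\label{sec:model}

We use the model of~\cite{WCLA}. The channels are independent Markov chains on
$\{0,1\}$, where $1$ is the good state. Channel $i$ moves from state $r$ to state
$1$ with probability $p^i_{r1}$, and $p^i_{01}<p^i_{11}$. The \emph{belief vector}
$\Omega=(\omega_1,\dots,\omega_N)$ lists the conditional probabilities that the
channels are good.

In each slot the user senses a set $A$ of $k$ channels. Let $\epsilon\in[0,1)$ be
the false alarm rate. Each $i\in A$ independently returns an acknowledgement (ACK)
with probability $(1-\epsilon)\omega_i$. Decisions are based on the ACKs alone, so
the miss detection rate plays no role. Put
\[
\tau_i(x)\triangleq p^i_{01}+(p^i_{11}-p^i_{01})x,\qquad
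\varphi(x)\triangleq\frac{\epsilon x}{1-(1-\epsilon)x},
\]
with $\varphi\equiv0$ if $\epsilon=0$. Both are nondecreasing maps of $[0,1]$ into
itself. The next belief vector $\Omega^+$ is given by
\begin{equation}
\omega_i^+=\tau_i(Y_i),\qquad
Y_i=\begin{cases}
1, & i\in A,\ \text{ACK},\\
\varphi(\omega_i), & i\in A,\ \text{no ACK},\\
\omega_i, & i\notin A.
\end{cases}
\label{eq:update}
\end{equation}
Given $\Omega$ and $A$, the law of $(Y_1,\dots,Y_N)$ does not involve the
transition probabilities.

The expected reward of a slot is $F(\Omega_A)$, where
$\Omega_A=(\omega_i)_{i\in A}$. For a horizon $T$, a discount factor
$\beta\in[0,1]$ and an initial vector $\Omega(1)$, a policy $\pi$ earns
\[
J(\pi)\triangleq\mathbb E^\pi\sum_{t=1}^T\beta^{t-1}F\big(\Omega_{A(t)}(t)\big).
\]
We write $J^*\triangleq\sup_\pi J(\pi)$.

\begin{definition}[Myopic Sensing Policy]
A policy is myopic if it always senses a set $A$ that maximizes $F(\Omega_A)$.
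Ties may be broken in any way.
\end{definition}

We say that a function \emph{has slopes in $[a,b]$} if raising any one variable by
$u\ge0$, within the domain, raises the function by at least $au$ and at most $bu$.
Weighted averages and finite maxima of such functions again have slopes in
$[a,b]$. The next lemma deals with the nonlinearity of~\eqref{eq:update}.

\begin{lemma}
\label{lem:S}
If $h:[0,1]\to\mathbb R$ has slopes in $[0,L]$, then so does
\[
(Sh)(x)\triangleq(1-\epsilon)x\,h(1)+[1-(1-\epsilon)x]\,h(\varphi(x)).
\]
\end{lemma}
\begin{proof}
For any nondecreasing $h$,
\[
h(1)-(Sh)(x)=[1-(1-\epsilon)x]\,[h(1)-h(\varphi(x))]
\]
is a product of two nonnegative nonincreasing functions, so $Sh$ is nondecreasing.
The operator $S$ is linear and fixes the function $x\mapsto x$. Applying the first
observation to $Lx-h(x)$ therefore shows that $Lx-(Sh)(x)$ is nondecreasing too.
\end{proof}

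\section{Axioms}
\label{sec:axioms}

Following~\cite{WC,WCLA}, we call $F:[0,1]^k\to\mathbb R$ \emph{$g$-regular} when
it has the three properties below.

\begin{axiom}[Symmetry]
Permuting the arguments does not change $F$.
\end{axiom}
\begin{axiom}[Monotonicity]
$F$ is strictly increasing in each argument.
\end{axiom}
\begin{axiom}[$g$-Decomposability]
For some constant $c$ and some continuous increasing $g:[0,1]\to[0,\infty)$,
\[
F(x,z)=c\,g(x)F(1,z)+c\,(1-g(x))F(0,z),\qquad x\in[0,1],\ z\in[0,1]^{k-1}.
\]
\end{axiom}

By the first two axioms, a set is myopic exactly when it carries $k$ largest
beliefs. The third gives
\begin{equation}
F(y,z)-F(x,z)=c\,[g(y)-g(x)]\,[F(1,z)-F(0,z)],
\label{eq:diff}
\end{equation}
so $c>0$. Applied in every argument, it also shows that $F$ is a polynomial in the
$g(\omega_i)$, hence continuous. Thus $F(1,z)-F(0,z)$ has a minimum
$\Delta_{min}>0$ and a maximum $\Delta_{max}$.

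Let $I$ be the smallest interval containing all $p^i_{01}$, all $p^i_{11}$ and the
initial beliefs. By~\eqref{eq:update}, beliefs never leave $I$. We assume that $g$
has a bounded derivative on $I$, with infimum $g'_{min}$ and supremum $g'_{max}$.
By~\eqref{eq:diff} and the mean value theorem,
\begin{equation}
F\text{ has slopes in }[m,M]\text{ on }I^k,\qquad
m\triangleq c\,g'_{min}\Delta_{min},\quad M\triangleq c\,g'_{max}\Delta_{max}.
\label{eq:F}
\end{equation}

\begin{remark}
In~\cite{WCLA} the extrema of $g'$ are taken over
$[\min_ip^i_{01},\max_ip^i_{11}]$ (the first minimum is misprinted there as a
maximum). This interval equals $I$ whenever it contains the initial beliefs, as it
does for a stationary start. When $g$ is linear the choice of interval is
immaterial. In general the initial beliefs must be included, as
Example~\ref{ex:init} shows.
\end{remark}

\section{Analysis on Optimality and Loss of Myopic Sensing Policy}
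\label{sec:analysis}

We measure the memory and the heterogeneity of the channels by
\[
d\triangleq\max_i\,(p^i_{11}-p^i_{01}),\qquad
\eta\triangleq\max_{i,j}\,\max_{r\in\{0,1\}}|p^i_{r1}-p^j_{r1}|.
\]
The first quantity is written $\delta_p^{max}$ in~\cite{WCLA}. Theorem~1 of that
paper asserts that the myopic policy is optimal whenever $F$ is $g$-regular and
\begin{equation}
\sum_{j=1}^{T-1}(\beta d)^j\ \le\
\frac{g'_{min}\Delta_{min}}{g'_{max}\Delta_{max}}=\frac mM.
\tag{C}\label{eq:C}
\end{equation}
We now work out what~\eqref{eq:C} implies. Throughout, $F$ is $g$-regular.

\subsection{Optimal Value Function}

The optimal value with $n$ slots remaining is given on $I^N$ by $V_0=0$ and
\[
\Gamma_n^A(\Omega)=\beta\,\mathbb E[V_{n-1}(\Omega^+)\mid\Omega,A],\qquad
Q_n^A(\Omega)=F(\Omega_A)+\Gamma_n^A(\Omega),\qquad
V_n=\max_{|A|=k}Q_n^A.
\]
A policy that always attains this maximum is optimal. Put $L_0=0$ and
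\[
L_n\triangleq M+\beta dL_{n-1}=M\sum_{j=0}^{n-1}(\beta d)^j.
\]
Condition~\eqref{eq:C} says precisely that $L_n-M\le m$ for all $n\le T$.

\begin{lemma}
\label{lem:slope}
For $n\ge1$, $\Gamma_n^A$ has slopes in $[0,L_n-M]$, while $Q_n^A$ and $V_n$ have
slopes in $[0,L_n]$.
\end{lemma}
\begin{proof}
Suppose that $V_{n-1}$ has slopes in $[0,L_{n-1}]$, as it does for $n=1$. Then the
function $\beta V_{n-1}(\tau_1(y_1),\dots,\tau_N(y_N))$ on $[0,1]^N$ has slopes in
$[0,\beta dL_{n-1}]=[0,L_n-M]$. By~\eqref{eq:update}, $\Gamma_n^A$ is obtained
from it by applying $S$ in each variable $i\in A$. Each application preserves the
slope bounds: in variable $i$ by Lemma~\ref{lem:S}, and in the other variables
because it is an average whose weights do not depend on them. Now add
$F(\Omega_A)$, which has slopes in $[0,M]$ on $I^N$, and maximize over $A$.
\end{proof}

\subsection{Myopic Sensing Policy: Optimality and Bound on the Loss}

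\begin{theorem}
\label{thm:iid}
If the channels have the same transition probabilities and~\eqref{eq:C} holds,
then every myopic policy is optimal.
\end{theorem}
\begin{proof}
Fix $1\le n\le T$ and $\Omega\in I^N$. Let $A$ arise from a set $B$ by replacing
$j\in B$ with $l\notin B$, where $u\triangleq\omega_l-\omega_j\ge0$. Let $\Omega'$
be $\Omega$ with entries $l$ and $j$ exchanged. The channels are identical and $F$
is symmetric, so relabelling these two channels gives
\begin{equation}
Q_n^B(\Omega)=Q_n^A(\Omega').
\label{eq:swap}
\end{equation}
To pass from $\Omega'$ to $\Omega$, raise entry $l\in A$ by $u$ and lower entry
$j\notin A$ by $u$. By~\eqref{eq:F} and Lemma~\ref{lem:slope}, the first move
raises $Q_n^A$ by at least $mu$. The second affects only $\Gamma_n^A$, and lowers
it by at most $(L_n-M)u\le mu$. Hence $Q_n^A(\Omega)\ge Q_n^B(\Omega)$.

Any set can be turned into any given myopic set by such replacements. So every
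myopic set attains $V_n(\Omega)$.
\end{proof}

For non-identical channels~\eqref{eq:swap} fails. We compare them with nearby
identical channels, using one more estimate.

\begin{lemma}
\label{lem:sup}
Under~\eqref{eq:C},
$|V_n(\Omega)-V_n(\Omega')|\le4kM\|\Omega-\Omega'\|_\infty$ for $n\le T$ and
$\Omega,\Omega'\in I^N$.
\end{lemma}
\begin{proof}
Since $L_n\le M+m\le2M$, it suffices to prove the bound with $2kL_n$ in place of
$4kM$. This is trivial for $n=0$. For the induction step, fix $A$ and put
$u=\|\Omega-\Omega'\|_\infty$. Changing the $k$ sensed entries changes $Q_n^A$ by
at most $kL_nu\le2kMu$, by Lemma~\ref{lem:slope}. Changing all the other entries
leaves the reward and the law of the ACKs unchanged, and moves $\Omega^+$ by at
most $du$ in the maximum norm. The total change is thus at most
$2kMu+\beta\cdot2kL_{n-1}\cdot du=2kL_nu$. The bound passes to the maximum over $A$.
\end{proof}

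The following theorem is the corrected form of~\cite[Theorem~1]{WCLA}.

\begin{theorem}
\label{thm:loss}
If~\eqref{eq:C} holds, then every myopic policy $\widetilde\pi$ satisfies
\[
J^*-J(\widetilde\pi)\le4kM\eta\sum_{t=1}^{T-1}\beta^t.
\]
\end{theorem}
\begin{proof}
Let bars refer to $N$ identical channels with
$\bar p_{r1}=\frac12(\max_ip^i_{r1}+\min_ip^i_{r1})$ for $r=0,1$. Then
$\bar p_{01},\bar p_{11}\in I$ and $0<\bar p_{11}-\bar p_{01}\le d$. The proofs
above therefore apply to this system with the same $I$, $d$, $m$ and $M$. Moreover,
$|\tau_i-\bar\tau|\le\eta/2$ on $[0,1]$.

Given $\Omega$ and $A$, use the same $Y_1,\dots,Y_N$ in both systems. The two next
belief vectors then differ by at most $\eta/2$ in each entry. With $\Omega^+$
following the true system, Lemma~\ref{lem:sup} gives, for $1\le n\le T$,
\begin{equation}
\big|F(\Omega_A)+\beta\,\mathbb E[\bar V_{n-1}(\Omega^+)\mid\Omega,A]
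-\bar Q_n^A(\Omega)\big|\le2kM\eta\beta.
\label{eq:step}
\end{equation}
The left side is zero when $n=1$.

We always have $\bar Q_n^A(\Omega)\le\bar V_n(\Omega)$. The myopic sets at $\Omega$
are the same in both systems, so for them equality holds by the proof of
Theorem~\ref{thm:iid}. Apply~\eqref{eq:step} in slot $t$ with $n=T-t+1$, multiply
by $\beta^{t-1}$, take expectations and sum over $t$. The $\bar V$ terms telescope.
With $e=2kM\eta\sum_{t=1}^{T-1}\beta^t$, we obtain
\[
J(\pi)\le\bar V_T(\Omega(1))+e\quad\text{for every }\pi,\qquad
J(\widetilde\pi)\ge\bar V_T(\Omega(1))-e.
\]
Subtracting proves the theorem.
\end{proof}

The infinite-horizon statement~\cite[Theorem~2]{WCLA} is corrected in the same way.

\begin{corollary}
Let $T=\infty$, $\beta<1$ and $\beta\le\frac{m}{(m+M)d}$. Then every myopic policy
loses at most $4kM\eta\beta/(1-\beta)$. In particular, it is optimal for identical
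channels.
\end{corollary}
\begin{proof}
The bound on $\beta$ is equivalent to $\sum_{j\ge1}(\beta d)^j\le m/M$, so
Theorem~\ref{thm:loss} applies to every finite horizon. As $F$ is bounded, the
discounted reward after slot $T$ tends to zero uniformly over policies. Let
$T\to\infty$.
\end{proof}

\subsection{Myopic Sensing Policy: Failure of Optimality}

\begin{example}
\label{ex:main}
Take $N=2$, $k=1$, $T=2$, $\beta=1$, $\epsilon=0.1$ and the throughput reward
$F(\omega)=0.9\,\omega$, for which $g(\omega)=\omega$ and $c=1$. Let
\[
(p^1_{01},p^1_{11})=(0.51,\,0.52),\qquad(p^2_{01},p^2_{11})=(0.3,\,0.7),
\]
and start from the stationary beliefs $(17/33,\,1/2)$. Condition~\eqref{eq:C} reads
$0.4\le1$.

The belief of channel~1 always lies in $[0.51,0.52]$, and that of channel~2 stays
at $0.5$ until it is sensed. So the myopic policy senses channel~1 twice, with no
ties, and earns at most $0.9\times1.04$.

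Suppose instead that we sense channel~2 first, keep it after an ACK, and otherwise
move to channel~1. An ACK has probability $0.45$, so this policy earns at least
\[
0.9\times(0.5+0.45\times0.7+0.55\times0.51)=0.9\times1.0955.
\]
Hence~\cite[Theorem~1]{WCLA} is false.
\end{example}

The failure does not depend on this reward, horizon or discount factor, and it
persists when $\beta d$ is arbitrarily small.

\begin{theorem}
\label{thm:false}
Let $1\le k<N$, $0\le\epsilon<1$, $2\le T\le\infty$ and $0<\beta\le1$, with
$\beta<1$ if $T=\infty$.
\begin{enumerate}
\item Suppose that $g'$ is continuous and positive near $1/2$. Then there are
channels satisfying~\eqref{eq:C}, with $d$ and $\eta$ arbitrarily small, for which
the myopic policy started from the stationary beliefs meets no ties and is not
optimal.
\item If $F(\Omega_A)=(1-\epsilon)\sum_{i\in A}\omega_i$ and $N\ge2k$, these
channels can be chosen so that
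\[
J^*-J(\widetilde\pi)\ge\frac{1-\epsilon}{5}\,kM\eta\sum_{t=1}^{T-1}\beta^t.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Discussion}

The argument of~\cite{WCLA} breaks in its Lemma~5. There the beliefs of two
channels are made equal, and the single symbol $W_t(\Omega')$ stands both for the
value of sensing one and for the value of sensing the other. These values need not
agree when the transition probabilities differ. In Example~\ref{ex:main}, at beliefs
$(1/2,1/2)$, they are $0.9\times1.015$ and $0.9\times1.09825$.

For the throughput reward, $m=M=1-\epsilon$, so~\eqref{eq:C} holds for every horizon
once $\beta d\le1/2$. In this range the myopic policy is optimal for identical
channels at any false alarm rate. For other channels it loses at most
$4k(1-\epsilon)\eta$ per slot. By Theorem~\ref{thm:false}, the bound of
Theorem~\ref{thm:loss} cannot be improved by more than a factor $20/(1-\epsilon)$.

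Finally, $I$ must contain the initial beliefs even when the channels are identical.

\begin{example}
\label{ex:init}
Take $N=T=2$, $k=1$, $\beta=1$, $\epsilon=0$, and $(p_{01},p_{11})=(0,1/4)$ for both
channels. Let $F$ be smooth and strictly increasing, with $F(x)=x-x^2$ on $[0,1/4]$
and $F(3/4)-F(1/2)<1/512$. It is $g$-regular with $g=F/F(1)$ and $c=1$. If $g'$ were
considered on $[0,1/4]$ only, \eqref{eq:C} would read $1/4\le1/2$. Start from
$(3/4,1/2)$. After sensing channel~1 or channel~2, the best expected reward in slot~2
is, respectively,
\[
\tfrac34F(\tfrac14)+\tfrac14F(\tfrac18)=\tfrac{86}{512},\qquad
\tfrac12F(\tfrac14)+\tfrac12F(\tfrac3{16})=\tfrac{87}{512}.
\]
So the myopic choice, channel~1, is not optimal.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The closed-form condition of~\cite{WCLA} does not make the myopic policy optimal for
non-identical channels. It gives optimality for identical channels, and in general a
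loss at most linear in the spread of the transition probabilities. Both facts rest on
the preservation of slope bounds by sensing and by maximization. A natural next step
is to find the best constant in Theorem~\ref{thm:loss} as a function of the false
alarm rate.

\appendices
\section{Proof of Theorem~\ref{thm:false}}
\label{app}

Let $0<2s<b\le1/4$. Call channels $1,\dots,k$ \emph{steady} and the others
\emph{bursty}, and set
\[
(p^i_{01},p^i_{11})=
\begin{cases}
(\frac12+s,\ \frac12+2s), & i\le k,\\
(\frac12-b,\ \frac12+b), & i>k.
\end{cases}
\]
With a stationary start, $I=[\frac12-b,\frac12+b]$, $d=2b$ and $\eta=b+s$. In
particular, $m$ and $M$ do not depend on $s$. As $b\to0$, the ratio $m/M$ tends to
$\Delta_{min}/\Delta_{max}>0$, whereas $\sum_{j\ge1}(\beta d)^j\to0$. Fix $b$ so small
that $m>0$ and~\eqref{eq:C} holds.

Steady beliefs always lie in $[\frac12+s,\frac12+2s]$, and a bursty belief equals
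$\frac12$ until the channel is sensed. So the myopic policy senses the steady
channels in every slot and meets no ties. Put $F_0=F(\frac12,\dots,\frac12)$ and
$D=\sum_{t=1}^T\beta^{t-1}<\infty$. By~\eqref{eq:F},
\begin{equation}
J(\widetilde\pi)\le(F_0+2kMs)D.
\label{eq:myopic}
\end{equation}

\textbf{Part 1.} In slot~1, sense channel $k+1$ in place of channel~1. Do so again in
slot~2 if channel $k+1$ returned an ACK. In all other cases sense the steady channels.
Every sensed belief is at least $\frac12$. With probability $(1-\epsilon)/2$, one of
those sensed in slot~2 equals $\frac12+b$. Hence
\[
J^*\ge F_0D+\beta(1-\epsilon)mb/2,
\]
which exceeds the right side of~\eqref{eq:myopic} for small $s$.

\textbf{Part 2.} Here $m=M=1-\epsilon$. In each odd slot sense channels
$k+1,\dots,2k$. In the next slot, for each $i\le k$, sense channel $k+i$ if it has
just returned an ACK, and channel $i$ otherwise.

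In~\eqref{eq:update} we have $\mathbb E[Y_i\mid\Omega,A]=\omega_i$, and for a bursty
channel $\tau_i$ is affine and fixes $\frac12$. So each bursty belief has mean
$\frac12$ in every slot. An odd slot therefore earns $F_0$ in expectation, and each of
its ACKs has probability $(1-\epsilon)/2$. An even slot then earns at least
$F_0+kM(1-\epsilon)b/2$ in expectation. The even slots have weights
$\beta,\beta^3,\dots$, which make up at least half of $\sum_{t=1}^{T-1}\beta^t$.
Together with~\eqref{eq:myopic}, this gives
\[
J^*-J(\widetilde\pi)\ge\frac{1-\epsilon}{4}\,kMb\sum_{t=1}^{T-1}\beta^t-2kMsD.
\]
Since $\eta=b+s$, the claim follows for small $s$. \hfill$\square$

\end{document}
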